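# The Sharp Half-Space Rate of the Symmetrized Empirical Measure for Reflection Groups

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $P$ be a distribution on $\mathbb R^d$ that is invariant under a known compact reflection group with basic invariants of degrees $d_1,\dots,d_q$. We prove that the minimax risk of estimating $P$ uniformly over half-spaces from $n$ independent observations is, up to absolute constants, $\min\{1,\sqrt{\kappa/n}\}$, where $\kappa=\sum 1/d_i$. The symmetrized empirical measure attains this rate without moment or smoothness assumptions. In particular, exchangeable distributions can be estimated uniformly consistently if and only if $\log d=o(n)$, and the same holds for their multivariate distribution functions. For finite reflection groups, at the cost of a logarithmic factor, the method also gives high-dimensional guarantees for a test of invariance and for estimation with an unknown but structured center.

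**Keywords:** symmetric distributions; exchangeability; empirical process; reflection group; minimax rate

**Classification:** MSC 62G30, 62G10, 60E15, 20F55

## 1. Introduction

Let $\mathcal S$ be a compact group of orthogonal transformations of $\mathbb R^d$. A distribution $P$ is $\mathcal S$-invariant if $SX\overset{d}{=}X$ for $X\sim P$ and every $S\in\mathcal S$. The natural estimator of such a $P$ is the symmetrized empirical measure $P_n^s$, which spreads the mass of each observation uniformly over its orbit.

This measure is the basis of Sakhanenko's tests for group symmetry [1], which extend those of [2]. After an affine standardization, her statistics compare $P_n^s$ with the empirical measure $P_n$ over classes such as half-spaces, and her bootstrap samples from $P_n^s$. That theory is asymptotic in a fixed dimension.

We ask how much the symmetry is worth. How many observations are needed to estimate all half-space probabilities of an invariant distribution? Without symmetry the minimax error is of order $\min\{1,\sqrt{d/n}\}$. All four groups considered in [1] are generated by reflections. We show that for every such group the dimension is replaced by
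$$\kappa=\frac1{d_1}+\dots+\frac1{d_q},$$
where $d_1,\dots,d_q$ are the degrees of the basic invariant polynomials.

**Example 1.** For sign changes the invariants are $x_1^2,\dots,x_d^2$, so $\kappa=d/2$. The symmetry does not improve the rate.

**Example 2.** For the full orthogonal group the only basic invariant is $|x|^2$, so $\kappa=1/2$.

**Example 3.** For the symmetry group of a regular $k$-gon, $\kappa=1/2+1/k$.

**Example 4.** For coordinate permutations the degrees are $1,\dots,d$, so $\kappa=1+1/2+\dots+1/d$. Thus the laws of *all* linear combinations of $d$ exchangeable variables can be estimated simultaneously from a sample of order $\log d$.

The last example cannot be explained by counting parameters, since the group is finite and its orbit space still has dimension $d$. It applies, for instance, to the loss distributions of all portfolios of exchangeable assets, and to all contrasts in a block design with exchangeable errors.

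Estimation under symmetry goes back at least to Schuster [3]. Beran and Millar [4] studied symmetry models through half-spaces, and a recent test for an unknown mirror is given in [5]. These works keep $d$ fixed. Orbit averaging does not increase Rademacher complexity [6], which gives the bound $\sqrt{d/n}$ here. For Wasserstein and kernel distances, gains have been expressed through the size of the group and the dimension of the quotient [7]. Dimension-free rates for invariant functions under Lipschitz conditions appear in [8]. We know of no earlier bound of order $o(d)$ on the sample size in Example 4.

Our geometric input is a known count of the Weyl chambers met by a subspace; see Klivans and Swartz [9] and Kabluchko, Vysotsky and Zaporozhets [10]. The harmonic number is also known as the statistical dimension of the monotone cone [11], and it governs isotonic regression with exchangeable noise [12]. The new step is to turn the chamber count into an entropy bound that holds for every invariant distribution.

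Section 2 fixes notation and Section 3 states the results. Section 4 treats exchangeability in detail. Section 5 contains the proofs, Section 6 concludes, and the Appendix states the published results that we use.

## 2. Notations and Preliminaries

The observations $X_1,\dots,X_n$ are i.i.d. with law $P$. The letters $c,C$ denote positive absolute constants. Let $m$ be the normalized Haar measure of $\mathcal S$. For a Borel set $F$ and a probability measure $Q$, put
$$m_F(x)=m\{S:Sx\in F\},\qquad Q^s(F)=\int m_F\,dQ .$$
Then $Q^s$ is invariant, $m_{SF}=m_F$ for $S\in\mathcal S$, and
$$\int|m_F-m_{F'}|\,dQ\le Q^s(F\triangle F').\tag{1}$$

For $U\subset\mathbb R^d$, let $\mathcal F_U$ be the class of sets
$$\{x:\langle u,x\rangle+b|x|^2\le t\},\qquad u\in U,\quad b,t\in\mathbb R,$$
and let $\mathcal H_U$ be the subclass with $b=0$. We omit $U$ when $U=\mathbb R^d$. Thus $\mathcal H$ is the class of half-spaces, and $\mathcal F$ also contains all balls. Write $\|\nu\|_{\mathcal G}=\sup_{G\in\mathcal G}|\nu(G)|$.

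Let $W$ be a finite reflection group on a Euclidean space $E\ne\{0\}$. Its invariant polynomials are freely generated by $\dim E$ homogeneous polynomials, of degrees $d_i$. Each fixed direction contributes a degree 1. We call $\sum1/d_i$ the *index* of $W$. It is at least $1/2$, because $|x|^2$ is invariant.

**Definition.** Suppose that a subspace $E\subset\mathbb R^d$ meets every $\mathcal S$-orbit. Suppose also that $W$ is a finite reflection group on $E$, each of whose elements is the restriction of an element of $\mathcal S$. A closed Weyl chamber $D$ of $W$ is then called a *chamber for* $\mathcal S$. Its index is that of $W$.

Such a $D$ meets every orbit, and therefore
$$\{m_F:F\in\mathcal F\}=\{m_F:F\in\mathcal F_D\}.\tag{2}$$

A *compact reflection group* is a product $W_0\times O(k_1)\times\dots\times O(k_l)$ acting on an orthogonal decomposition of $\mathbb R^d$, where $W_0$ is a finite reflection group. These are exactly the closed groups generated by reflections [13]. Keeping one line from each orthogonal factor gives a chamber with $W=W_0\times\{\pm1\}^l$. Its index, denoted $\kappa(\mathcal S)$, is the number $\kappa$ of the Introduction.

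Other groups also have chambers of small index. For orthogonal conjugation of symmetric $p\times p$ matrices, take for $E$ the diagonal matrices and for $W$ the permutations. The index is at most $1+\log p$.

## 3. Main Results

**Theorem 1.** *Suppose that $\mathcal S$ has a chamber of index $\kappa$. For every distribution $P$, every $n$ and every $t>0$,*
$$\mathbb E\|P_n^s-P^s\|_{\mathcal F}\le C\sqrt{\kappa/n},\qquad 
\mathbb P\Big\{\|P_n^s-P^s\|_{\mathcal F}>C\sqrt{\kappa/n}+t\Big\}\le e^{-2nt^2}.$$

For invariant $P$ we have $P^s=P$. Define the minimax risk
$$R_n(\mathcal S)=\inf_{\hat P}\ \sup_{P\ \text{invariant}}\mathbb E\|\hat P-P\|_{\mathcal H},$$
where the infimum is over all estimators.

**Theorem 2.** *For every compact reflection group and every $n$,*
$$c\min\Big\{1,\sqrt{\kappa(\mathcal S)/n}\Big\}\le R_n(\mathcal S)\le C\min\Big\{1,\sqrt{\kappa(\mathcal S)/n}\Big\}.$$
*For an arbitrary compact group, the lower bound holds with $\kappa(\mathcal S)$ replaced by the number of irreducible summands of $\mathbb R^d$.*

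By the last statement, no abelian group improves on the rate $\sqrt{d/n}$. This includes the group of cyclic shifts of the coordinates.

**Corollary 1.** *Let $\mathcal S$ be the permutation group, $d\ge2$, and let $\mathcal O$ be the class of orthants $\{x:x\le z\}$, $z\in\mathbb R^d$. Over exchangeable $P$, the minimax risks in $\|\cdot\|_{\mathcal H}$ and in $\|\cdot\|_{\mathcal O}$ are both of order $\min\{1,\sqrt{(\log d)/n}\}$. Both rates are attained by $P_n^s$.*

Testing also requires control of the unsymmetrized measure. **In Theorem 3 and Corollaries 2 and 3, $\mathcal S$ is a finite reflection group of index $\kappa$, and $U$ is a union of $M\ge1$ of its closed chambers.** Let $\alpha,\beta\in(0,1)$ and put
$$\lambda=1+\log_+\frac{\min(n,d)}{\kappa},\qquad \delta_n(y)=\frac{\lambda\sqrt\kappa+\sqrt{\log y}}{\sqrt n}.$$

**Theorem 3.** *If $P$ is invariant, then $\|P_n-P\|_{\mathcal F_U}\le C\delta_n(M/\beta)$ with probability at least $1-\beta$.*

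Consider the statistic of [1] for the class $\mathcal F_U$, with no standardization:
$$T_n=\sqrt n\,\|P_n-P_n^s\|_{\mathcal F_U}.$$
We calibrate it by the usual randomization [14]. Let $T_n^*$ be the statistic computed from $S_1X_1,\dots,S_nX_n$, where the $S_j$ are independent and uniform on $\mathcal S$. Reject invariance if $\mathbb P\{T_n^*\ge T_n\mid X_1,\dots,X_n\}\le\alpha$.

**Corollary 2.** *This test has level $\alpha$ for every $n$, and it is consistent against every fixed non-invariant $P$. Its power is at least $1-\beta$ whenever*
$$\|P-P^s\|_{\mathcal F_U}\ge C\delta_n\big(M/(\alpha\beta)\big).\tag{3}$$
*If $P$ is a translate of an invariant law by a vector in $U$, it suffices that (3) hold with the full half-space distance $\|P-P^s\|_{\mathcal H}$ on the left.*

Next let the center be unknown. Write $\mathcal E(\Theta)$ for the set of translates of invariant laws by vectors in $\Theta\subset\mathbb R^d$.

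**Corollary 3.** *Suppose that $\Theta-\Theta\subset U$. Let $\hat P\in\mathcal E(\Theta)$ minimize $\|\hat P-P_n\|_{\mathcal H_U}$ to within $1/n$. For every $P\in\mathcal E(\Theta)$, with probability at least $1-\beta$,*
$$\|\hat P-P\|_{\mathcal H}\le C\delta_n(M/\beta).$$

Finally, the exponential gain from exchangeability persists for the semialgebraic classes of [1] that have degree one and fixed order.

**Theorem 4.** *Let $\mathcal S$ be the permutation group, $d=d_n\ge2$, and let $\mathcal P_l$ be the class of Boolean combinations of $l$ half-spaces. If $l$ is fixed and $(\log d)^{l+1}=o(n)$, then $\sup_P\mathbb E\|P_n^s-P^s\|_{\mathcal P_l}\to0$.*

## 4. Detailed Example

Let $\mathcal S$ be the permutation group, $d\ge2$, with chamber $D=\{u_1\ge\dots\ge u_d\}$.

1. *The ordinary empirical measure fails.* Let $P=N(0,I)$ and $n\le d$. Almost surely some $u$ satisfies $\langle u,X_j\rangle=1$ for all $j$, so $\|P_n-P\|_{\mathcal H}\ge1/2$. In contrast, the error of $P_n^s$ tends to zero as soon as $n/\log d\to\infty$.

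2. *The Vapnik–Chervonenkis (VC) bound does not see the gain.* The cone $D$ has nonempty interior, so $\mathcal H_D$ has VC dimension at least $d$. This class becomes small only when it is measured by an invariant law.

3. *The estimated distribution function is explicit.* For $z_1\le\dots\le z_d$, counting admissible permutations gives
$$P_n^s\{x\le z\}=\frac1{n\,d!}\sum_{j=1}^n\prod_{i=1}^d\big(\#\{k:X_{jk}\le z_i\}-i+1\big)_+ .$$

4. *Ordered treatment effects.* Let $X=\theta+Z$, where $Z$ is an arbitrary exchangeable vector and $\theta\in D$. With $U=D$ and fixed $\alpha,\beta$, the test detects $\|P-P^s\|_{\mathcal H}$ of order $\lambda\sqrt{(\log d)/n}$.

5. *Unknown structured effects.* The mirrors cut an $r$-dimensional subspace into at most $d^{2r}$ regions, each contained in a closed chamber. Vectors with at most $2r$ nonzero coordinates are covered by $(2d+1)^{2r}$ chambers, as one sees by listing these coordinates in order, with their signs. Hence, if $\Theta$ is an $r$-dimensional subspace or the set of $r$-sparse vectors, Corollary 3 gives the rate
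$$(\lambda+\sqrt r)\sqrt{(\log d)/n}.$$

Some restriction on the center is necessary. The half-space distance between $N(\theta,I)$ and $N(\theta',I)$ is $2\Phi(|\theta-\theta'|/2)-1$. The standard lower bound for a normal mean therefore gives $c\min\{1,\sqrt{d/n}\}$, for every group, when the center is unrestricted. The same then holds when the whole affine map of [1] is unknown.

## 5. Proofs

The idea is to hold the sample fixed and move the chamber. If the sets indexed by a chamber shatter $j$ points, then the chamber meets a certain subspace of codimension $j$. Few chambers do so once $j$ is much larger than $\kappa$.

The first lemma is a form of the count in [9,10].

**Lemma 1.** *Let $W$ be a finite reflection group of index $\kappa$. An affine subspace $L$ of codimension $j$ meets at most $|W|\kappa^j/j!$ of its open chambers.*

*Proof.* A small perturbation of $L$ still meets every open chamber that $L$ meets. We may therefore assume that $L$ is generic: it misses every intersection $V$ of mirrors with $\dim V<j$, and it meets the others transversally.

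The intersection poset of the arrangement induced on $L$ then consists of the $V$ with $\dim V\ge j$. By (A1), the number of chambers met is $\sum_{\dim V\ge j}|\mu(V)|$, and
$$\frac1{|W|}\sum_V|\mu(V)|z^{\dim V}=\prod_i\frac{d_i-1+z}{d_i}.$$
The right side is the generating function of a sum $K$ of independent Bernoulli variables with means $1/d_i$. So the fraction of chambers met is
$$\mathbb P\{K\ge j\}\le\sum_{|I|=j}\prod_{i\in I}\frac1{d_i}\le\frac{\kappa^j}{j!}.\qquad\square$$

In the next two lemmas, $D\subset E$ is a chamber for $\mathcal S$, with group $W$ and index $\kappa$.

**Lemma 2.** *Suppose that $(SY_1,\dots,SY_k)\overset d=(Y_1,\dots,Y_k)$ for all $S\in\mathcal S$. Let $\Delta$ be the number of distinct traces $\{i:Y_i\in F\}$, $F\in\mathcal F_D$. Then*
$$\mathbb E\Delta\le\exp\big(2\sqrt{5\kappa k}\big).$$

*Proof.* Let $\Delta_w$ be the corresponding number for $\mathcal F_{wD}$. Each $w\in W$ extends to an element of $\mathcal S$, so $\Delta_w\overset d=\Delta$. It is enough to bound the average of $\Delta_w$ over $W$ for a fixed sample.

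Let $W$ act on $E\times\mathbb R^2$, trivially on the second factor. Its index there is $\kappa+2\le5\kappa$, and its open chambers are the sets $wD^\circ\times\mathbb R^2$. For $I\subset\{1,\dots,k\}$ with $|I|=j\ge1$, define the linear map
$$\Lambda_I(u,b,t)=\big(\langle u,Y_i\rangle+b|Y_i|^2-t\big)_{i\in I}.$$

Suppose that $\mathcal F_{wD}$ shatters $I$. Every trace can be realized with strict inequalities and with $u\in wD^\circ$: first increase $t$ slightly, then perturb $u$. Hence the convex set $\Lambda_I(wD^\circ\times\mathbb R^2)$ meets every open orthant of $\mathbb R^j$. No nonzero linear functional is nonpositive on such a set, so it contains $0$ in its interior. Thus $\ker\Lambda_I$ has codimension $j$ and meets $wD^\circ\times\mathbb R^2$.

This kernel does not depend on $w$. By Lemma 1, $I$ is shattered for at most a fraction $(5\kappa)^j/j!$ of the elements $w$. Pajor's lemma (A2) now gives
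$$\frac1{|W|}\sum_w\Delta_w\le\sum_{j=0}^k\binom kj\frac{(5\kappa)^j}{j!}\le\sum_{j\ge0}\frac{(5\kappa k)^j}{(j!)^2}\le\Big(\sum_{j\ge0}\frac{(5\kappa k)^{j/2}}{j!}\Big)^2.\qquad\square$$

Let $N(\varepsilon,Q)$ be the largest number of sets in $\mathcal F_D$ whose pairwise symmetric differences have $Q$-measure greater than $\varepsilon$.

**Lemma 3.** *Let $Q$ be a possibly random probability measure with $Q\circ S^{-1}\overset d=Q$ for all $S\in\mathcal S$. For $0<\varepsilon\le1$,*
$$\mathbb E\log N(\varepsilon,Q)\le C\kappa/\varepsilon .$$

*Proof.* We adapt Dudley's sampling argument for VC classes; see [15]. Fix an integer $N_0\ge2$, and put $\ell=\log(2N_0)$ and $k=\lceil\ell/\varepsilon\rceil\le2\ell/\varepsilon$. Given $Q$, draw $Y_1,\dots,Y_k$ independently from $Q$. Their unconditional law satisfies the hypothesis of Lemma 2.

If $N(\varepsilon,Q)\ge N_0$, take $N_0$ separated sets. Each of them shares its trace with another with conditional probability at most $N_0e^{-k\varepsilon}\le1/2$. Hence $\mathbb E(\Delta\mid Q)\ge N_0/2$ on this event, and
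$$\mathbb P\{N(\varepsilon,Q)\ge N_0\}\le\frac{2\,\mathbb E\Delta}{N_0}\le4\exp\big(-\ell+2\sqrt{10\kappa\ell/\varepsilon}\big).$$
For $\ell\ge160\kappa/\varepsilon$ this is at most $4e^{-\ell/2}$. Integrating the tail proves the lemma. $\square$

**Proof of Theorem 1.** Used directly, Lemma 3 gives $L_2$ entropy of order $\kappa/t^2$, whose square root is not integrable at zero. We remove this loss by using the lemma for *all* invariant measures.

Let $\mathcal M=\{m_F:F\in\mathcal F\}$, and suppose that it $\gamma$-shatters points $x_1,\dots,x_N$ in the sense of (A3). By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of $\{0,1\}^N$. So there are at least $e^{N/8}$ patterns at pairwise distances greater than $N/4$. By (2), they are realized by sets in $\mathcal F_D$.

Let $Q$ be the symmetrization of $N^{-1}\sum_j\delta_{x_j}$. By (1), any two of these sets satisfy
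$$Q(F\triangle F')\ge\frac1N\sum_j|m_F(x_j)-m_{F'}(x_j)|>\frac\gamma4 .$$
Lemma 3, applied to this nonrandom $Q$, gives $N\le C\kappa/\gamma$.

By the Mendelson–Vershynin theorem (A3), the $L_2(P_n)$ entropy of $\mathcal M$ at radius $t$ is therefore at most $C\kappa t^{-1}\log(2/t)$. Since $(P_n^s-P^s)(F)=\int m_F\,d(P_n-P)$, the entropy bound (A4) yields
$$\mathbb E\|P_n^s-P^s\|_{\mathcal F}\le C\sqrt{\frac\kappa n}\int_0^1\sqrt{\frac{\log(2/t)}t}\,dt\le C\sqrt{\frac\kappa n}.$$
The tail bound follows from the concentration statement in (A4). $\square$

The lower bounds rest on a version of Assouad's argument.

**Lemma 4.** *Suppose that there are points $x_1,\dots,x_N$ and sets $G_s\not\ni0$, $s\in\{0,1\}^N$, such that*
$$m_{G_s}(x_j)\ge\tfrac18\ \text{ if }s_j=1,\qquad m_{G_s}(x_j)\le\tfrac1{50}\ \text{ if }s_j=0.\tag{4}$$
*Then the minimax risk over invariant laws, in the supremum norm over these sets, is at least $c\min\{1,\sqrt{N/n}\}$.*

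*Proof.* Put $\eta=\min\{1,\sqrt{N/n}\}$. For $\sigma\in\{0,1\}^N$, let $P_\sigma$ give weight $(1+\eta\sigma_j)/(4N)$ to the orbit measure $\delta_{x_j}^s$, for each $j$. The remaining weight, which is at least $1/2$, is placed at $0$.

If $\sigma$ and $\sigma'$ differ in one place, their chi-square divergence is at most $(\eta/4N)^2(4N+2)\le\eta^2/(2N)$. The laws of the two samples thus have Kullback–Leibler divergence at most $1/2$, and total variation distance at most $1/2$.

Now let $\sigma,\sigma'$ be at Hamming distance $h$. Interchanging them if necessary, assume that $\sigma_j>\sigma'_j$ in at least $h/2$ places, and let $s$ indicate these places. By (4),
$$(P_\sigma-P_{\sigma'})(G_s)\ge\frac{\eta}{4N}\cdot\frac h2\Big(\frac18-\frac1{50}\Big)\ge\frac{\eta h}{80N}.$$

Given an estimator $\hat P$, let $P_{\hat\sigma}$ be a nearest member of the family. Under the uniform prior, each coordinate of $\hat\sigma$ is wrong with probability at least $1/4$. Since $\|P_{\hat\sigma}-P_\sigma\|\le2\|\hat P-P_\sigma\|$, the average risk is at least $\eta/640$. $\square$

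**Proof of Theorem 2.** The upper bound follows from Theorem 1. For the lower bound we verify (4) with sets $G_s=\{x:\langle u_s,x\rangle>1/2\}$, which are complements of members of $\mathcal H$.

Decompose $\mathbb R^d$ into orthogonal irreducible summands. It suffices to construct points and normals within each summand. The normals can then be added, because the orbit of each point is orthogonal to the other summands.

*Every summand supplies one point.* Take $x\ne0$ in it. By Fubini's theorem, some $u$ in the summand has $m\{S:\langle u,Sx\rangle=0\}=0$. After multiplying $u$ by a large positive or negative number, $m\{S:\langle u,Sx\rangle>1/2\}\ge1/4$. Use this $u$ for $s=1$, and $u=0$ for $s=0$. With Lemma 4, this proves the last assertion of the theorem.

Now let $\mathcal S$ be a reflection group. Its index is additive over the summands. By (A5), a summand has index at most 4 unless it is of type $A_{p-1}$, $B_p$ or $D_p$, in which case the index is at most $1+\log p$. It remains to find $c\log p$ points for these three types when $p\ge202$.

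*The classical types.* A uniform element acts on $\mathbb R^p$ by a uniform permutation $\pi$ and by signs independent of $\pi$. In type $A$ all signs are positive. In types $B$ and $D$, the signs on any proper subset of the coordinates are independent and symmetric.

Let $J\ge1$ be the largest integer with $2\cdot101^J\le p$. Choose disjoint sets $I_0,\dots,I_J\subset\{1,\dots,p\}$ with $|I_k|=101^k$. For $1\le j\le J$, choose a set $K_j$ of size $\lceil p/101^j\rceil\le2p/101^j$. With $L=4p$, put
$$x_j=L^j\mathbf 1_{K_j},\qquad u_s=a_s\mathbf 1_{I_0}+\sum_{k=1}^Js_kL^{-k}\mathbf 1_{I_k},$$
where $a_s$ makes the coordinates of $u_s$ sum to zero. In type $A$, project $x_j$ onto the sum-zero hyperplane. This does not change $\langle u_s,Sx_j\rangle$.

The random set $\pi K_j$ satisfies
$$\mathbb P\{\pi K_j\text{ meets }I_j\}\ge1-e^{-1},\qquad 
\mathbb P\Big\{\pi K_j\text{ meets }\bigcup_{k<j}I_k\Big\}\le\frac{2}{101^j}\cdot\frac{101^j}{100}=\frac1{50}.\tag{5}$$
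Outside the second event,
$$\langle u_s,Sx_j\rangle=s_jZ_j+\rho,\qquad|\rho|\le p/L=1/4,$$
where $Z_j$ is the sum of the signs on $\pi K_j\cap I_j$. If this intersection is nonempty, then $Z_j\ge1$ with conditional probability at least $1/4$.

Hence $m_{G_s}(x_j)\le1/50$ if $s_j=0$, while $m_{G_s}(x_j)\ge(1-e^{-1})/4-1/50>1/8$ if $s_j=1$. Altogether we have at least $c\kappa(\mathcal S)$ points, and Lemma 4 applies. $\square$

**Proof of Corollary 1.** Only the orthants remain. The map $x\mapsto(e^{ax_i})_{i\le d}$ commutes with permutations. Theorem 1, applied to the transformed data, therefore bounds the expected error over the sets
$$\Big\{x:\sum_ie^{a(x_i-z_i)}\le d\Big\},\qquad z\in\mathbb R^d,$$
by $C\sqrt{(\log d)/n}$, for every $a>0$. As $a\to\infty$, their indicators converge pointwise to those of $\{x\le z\}$. Dominated convergence and Fatou's lemma give the upper bound.

For the lower bound with $d\ge202$, use the unprojected points $x_j$ above, with $p=d$. Let $z_s$ equal $L^k/2$ on each $I_k$ with $k\ge1$ and $s_k=1$, and let it equal $L^J$ elsewhere. By (5), the complements of the orthants $\{x\le z_s\}$ satisfy (4). For $d<202$, use the single point $\mathbf 1=(1,\dots,1)$, with $z_1=\mathbf 1/2$ and $z_0=\mathbf 1$. $\square$

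**Proof of Theorem 3.** Fix one chamber $D$. Since $P$ is invariant, Lemma 3 applies to $Q=P_n$. Thus the expected $L_2(P_n)$ entropy of $\mathcal F_D$ at radius $t$ is at most $C\kappa/t^2$.

Put $\nu=\min(n,d)$. The entropy is also at most $C\nu\log(e/t)\le C\nu/t$, because the class has at most $2^n$ traces and VC dimension at most $d+2$. Split the entropy integral at $a=\min\{1,\kappa/\nu\}$. By (A4) and Jensen's inequality,
$$\sqrt n\,\mathbb E\|P_n-P\|_{\mathcal F_D}\le C\int_0^a\sqrt{\frac\nu t}\,dt+C\int_a^1\frac{\sqrt\kappa}{t}\,dt\le C\lambda\sqrt\kappa.\tag{6}$$
Concentration and a union bound over the $M$ chambers finish the proof. $\square$

The next identity explains why a single chamber suffices to compare laws with different centers.

**Lemma 5.** *Let $\mathcal S$ be a finite reflection group with closed chamber $D$. Let $P$ and $Q$ be translates of invariant laws by $\theta$ and $\theta'$. If $v=\theta'-\theta\in D$, then*
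$$\|P-Q\|_{\mathcal H}=\|P-Q\|_{\mathcal H_D}.$$

*Proof.* Both classes are translation invariant, so assume $\theta=0$. Let $\eta$ denote the right side. By passing to complements and limits, $\eta$ also bounds the discrepancy over $\mathcal H_{-D}$.

Given $u$, let $u_+\in D$ and $u_-\in-D$ lie in its orbit. By (A5),
$$\langle v,u_-\rangle\le\langle v,u\rangle\le\langle v,u_+\rangle .$$
The functions $f(t)=P\{\langle u,x\rangle\le t\}$ and $g(t)=Q\{\langle u,x-v\rangle\le t\}$ do not change when $u$ is replaced by $u_\pm$. Hence both numbers $g(t-\langle v,u_\pm\rangle)$ are within $\eta$ of $f(t)$. By monotonicity, $Q\{\langle u,x\rangle\le t\}=g(t-\langle v,u\rangle)$ lies between them. $\square$

**Proof of Corollary 2.** The level is that of a randomization test.

Under any $P$, the points $S_jX_j$ are i.i.d. with law $P^s$. By Theorems 1 and 3, there is $t\le C\sqrt n\,\delta_n(M/(\alpha\beta))$ with $\mathbb P\{T_n^*\ge t\}\le\alpha\beta/2$. By Markov's inequality, the conditional probability of $\{T_n^*\ge t\}$ is at most $\alpha$, except on an event of probability at most $\beta/2$.

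Let $\rho=\|P-P^s\|_{\mathcal F_U}$, and choose $F\in\mathcal F_U$ with $|P(F)-P^s(F)|\ge\rho/2$. Hoeffding's inequality for $\mathbf 1_F-m_F$ gives
$$T_n\ge\sqrt n\,\rho/2-\sqrt{2\log(2/\beta)}$$
with probability at least $1-\beta/2$. If the constant in (3) is large enough, the right side exceeds $t$. This proves the power bound. The statement about translates follows from Lemma 5, applied to $P^s$ and $P$.

For consistency, it remains to show that $\rho=0$ implies $P=P^s$. If $\rho=0$, the two laws agree on all balls with centers in some open set. Then the real analytic function $y\mapsto\int e^{-|x-y|^2}(P-P^s)(dx)$ vanishes on that set, and hence everywhere. Taking Fourier transforms gives $P=P^s$. $\square$

**Proof of Corollary 3.** The centers of $\hat P$ and $P$ differ by a vector in one of the $M$ chambers. By Lemma 5,
$$\|\hat P-P\|_{\mathcal H}=\|\hat P-P\|_{\mathcal H_U}\le2\|P_n-P\|_{\mathcal H_U}+1/n .$$
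Since $\mathcal H_U$ is translation invariant, Theorem 3 applies after subtracting the true center. $\square$

**Proof of Theorem 4.** Fix $\varepsilon\in(0,1)$ and an exchangeable law $Q$. Let $D$ be the cone of nonincreasing vectors. Constants $C'$ depend only on $l$ and $\varepsilon$.

Consider the class of symmetric differences of two members of $\mathcal H_D$. Its covering number at radius $2t$ is at most the square of that of $\mathcal H_D$ at radius $t$. So (6) holds for this class too, with another constant. Consequently there are points $y_1,\dots,y_k$, with $k\le C'\log d$, such that any two members of $\mathcal H_D$ with the same trace on these points differ by $Q$-measure at most $\varepsilon$.

Every $u\in D$ has the form
$$u=a_0\mathbf 1+\sum_{i<d}a_i\mathbf 1_{\{1,\dots,i\}},\qquad a_1,\dots,a_{d-1}\ge0 .$$
By Carathéodory's theorem for cones in $\mathbb R^k$, we can keep all the products $\langle u,y_j\rangle$ while leaving at most $k$ of $a_1,\dots,a_{d-1}$ nonzero. Since $Q$ is exchangeable, every half-space is therefore within $\varepsilon$ of one whose normal has at most $k+1$ distinct coordinates. Each member of $\mathcal P_l$ is within $l\varepsilon$ of a Boolean combination of $l$ such half-spaces.

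Label each coordinate by an element of $\{0,\dots,k\}^l$, recording which value each normal takes there. Up to permutation there are at most $(d+1)^{(k+1)^l}$ labelings. For a fixed labeling, each half-space ranges over a class of VC dimension at most $k+2$. The resulting Boolean combinations thus have an $\varepsilon$-net in $L_1(Q)$ of size at most $e^{C'k}$.

Take $Q=P_n^s$ and use (1). The class $\{m_F:F\in\mathcal P_l\}$ has an $(l+1)\varepsilon$-net in $L_1(P_n)$ whose cardinality has logarithm at most $C'(\log d)^{l+1}$. Symmetrization and the maximal inequality for finitely many Rademacher sums give
$$\mathbb E\|P_n^s-P^s\|_{\mathcal P_l}\le2(l+1)\varepsilon+C'\sqrt{(\log d)^{l+1}/n}.$$
Let $n\to\infty$ and then $\varepsilon\to0$. $\square$

## 6. Conclusion

For a known reflection group, the worst-case difficulty of estimating half-space probabilities is determined, up to constants, by the sum of the reciprocal degrees. Sign symmetry leaves the required sample size proportional to the dimension. Exchangeability reduces it to the logarithm of the dimension.

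Several questions remain open. We do not have matching bounds for all compact groups. We do not know whether the factor $\lambda$ in Theorem 3 is necessary, or what the best exponent in Theorem 4 is for $l\ge2$. Our guarantees concern sample size: we give no efficient algorithm for the optimizations in Corollaries 2 and 3.

## 7. Appendix

**Measurability.** Each of our classes of sets has a countable subclass from which every member is obtained as a pointwise limit of indicators. Hence the empirical suprema and the packing numbers above are measurable.

**(A1) Arrangements** [16,17]. A finite arrangement of real affine hyperplanes has $\sum_V|\mu(V)|$ regions. Here $V$ runs over the nonempty intersections, including the whole space, and $\mu$ is the Möbius function of their poset. For the mirrors of a finite reflection group $W$,
$$\sum_V|\mu(V)|z^{\dim V}=\prod_i(z+d_i-1),\qquad|W|=\prod_id_i .$$

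**(A2) Pajor's lemma** [18]. A family of subsets of a finite set shatters at least as many subsets as it has members.

**(A3) The Mendelson–Vershynin theorem** [19]. A class $\mathcal M$ *$\gamma$-shatters* $x_1,\dots,x_N$ if there are levels $h_j$ with the following property. For every $I\subset\{1,\dots,N\}$, some $f\in\mathcal M$ has $f(x_j)\ge h_j+\gamma$ for $j\in I$ and $f(x_j)\le h_j$ for $j\notin I$. Let $v(\gamma)$ be the largest such $N$. If the functions are bounded by 1, then for every probability measure $Q$ and $0<t<1$, the $L_2(Q)$ covering number at radius $t$ is at most $(2/t)^{Cv(ct)}$.

**(A4) Empirical processes** [15,20]. Let $\mathcal M$ be a class of $[0,1]$-valued functions with $L_2(P_n)$ covering numbers $N_n(t)$. Then
$$\mathbb E\|P_n-P\|_{\mathcal M}\le\frac C{\sqrt n}\,\mathbb E\int_0^1\sqrt{1+\log N_n(t)}\,dt .$$
The supremum exceeds its mean by more than $t$ with probability at most $e^{-2nt^2}$. A class of sets of VC dimension at most $v\ge1$ has $L_1(Q)$ and $L_2(Q)$ entropies at most $Cv\log(e/t)$, for all $Q$ and $0<t\le1$.

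**(A5) Finite reflection groups** [21]. The group acts simply transitively on the open chambers. Each closed chamber $D$ meets every orbit, and $\langle v,wu\rangle\le\langle v,u\rangle$ for $u,v\in D$ and every group element $w$. The degrees of the classical types are:

- $A_{p-1}$: $2,3,\dots,p$;
- $B_p$: $2,4,\dots,2p$;
- $D_p$: $2,4,\dots,2p-2$ and $p$.

Every other irreducible finite reflection group has rank at most 8.
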